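# Null Averaged Controllability of Time-Fractional Schrödinger Equations by Localized Controls: the Critical Order 1/2 and a Criterion for Bounded Diffusivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the time-fractional Schrödinger equation of order $\alpha\in(0,1)$ with a real random diffusivity, on a bounded, Lipschitz, locally star-shaped domain. The control is bounded and deterministic, and acts on a non-dense set of positive measure. Let $a$ be the fractional characteristic function of the diffusivity. For bounded diffusivities, and more generally under a growth condition on the moments, we prove that null averaged controllability holds at every time if and only if $\log|a(s)|/\sqrt s\to-\infty$. This condition is necessary for every law, but an example shows that it is not always sufficient. Exponential decay of $a$ is sufficient for every law. We deduce that controllable laws exist exactly when $\alpha\ge1/2$, and that a diffusivity bounded away from zero gives a controllable system exactly when $\alpha=1/2$ and its law is symmetric. We also show that the class of laws in the controllability theorem of Bárcena-Petisco, Chorfi, Et-tahri and Maniar is empty. Their conclusion remains true, and has examples, once one of their two hypotheses is deleted and the other is weakened.

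## 1. Introduction

Averaging a Schrödinger equation over a random diffusivity can create dissipation, and the mean state may then be controllable like a solution of the heat equation. A fractional time derivative works against this effect, since Mittag–Leffler functions decay only algebraically. This paper studies when averaging prevails.

Let $\alpha\in(0,1)$ and consider

$$
\begin{cases}
\partial^\alpha_{0,t}y-\mathrm i\xi\Delta y=\mathbf 1_{G_0}u&\text{in }(0,T)\times G,\\
y=0&\text{on }(0,T)\times\partial G,\\
y(0,\cdot)=y_0&\text{in }G,
\end{cases}\tag{1.1}
$$

where $\partial^\alpha_{0,t}$ is the Caputo derivative and $\xi$ is a real random variable. Throughout, $G\subset\mathbb R^d$ is a bounded Lipschitz domain, locally star-shaped in the sense of [1], and $G_0\subset G$ has positive measure. We call $G_0$ *localized* if $G\setminus\overline{G_0}\ne\emptyset$. The system is *null averaged controllable at time $T$* if, for some $C$ and every $y_0\in L^2(G)$, a deterministic control with $\|u\|_{L^\infty((0,T)\times G_0)}\le C\|y_0\|_{L^2(G)}$ achieves $\mathbb E\,y(T)=0$.

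Bárcena-Petisco, Chorfi, Et-tahri and Maniar [2] introduced the fractional characteristic functions

$$
a(s)=\mathbb E\,E_{\alpha,1}(\mathrm is\xi),\qquad b(s)=\mathbb E\,E_{\alpha,\alpha}(\mathrm is\xi),\qquad\text{where }E_{\alpha,\beta}(w)=\sum_{k\ge0}\frac{w^k}{\Gamma(\alpha k+\beta)}.
$$

Their main theorem [2, Theorem 5.3] gives null averaged controllability for the class $\mathcal C_\alpha$ of laws satisfying

$$
|a(\lambda t^\alpha)|\le e^{-c\lambda^r(t-t')^\theta}|a(\lambda t'^\alpha)|,\tag{1.2}
$$

$$
C_1|a(\lambda t^\alpha)|\le|b(\lambda t^\alpha)|\le C_2|a(\lambda t^\alpha)|\tag{1.3}
$$

for $\delta T\le t'<t\le T$ and large $\lambda$. Here $r>1/2$, $\delta\in(0,1)$, and the other constants are positive. They pose the characterization of the controllable laws as an open problem.

We solve this problem for localized $G_0$ and laws with *moderate tails* (Definition 4.1), a class that contains all bounded laws. The answer involves only the number

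$$
\kappa=\liminf_{s\to+\infty}\frac{-\log|a(s)|}{\sqrt s}\in[0,\infty].
$$

For such laws, (1.1) is null averaged controllable at every time if and only if $\kappa=\infty$, and at some time if and only if $\kappa>0$ (Corollary 4.3). Necessity holds for all laws (Theorem 3.1), whereas sufficiency can fail without the assumption on the tails (Proposition 5.4).

Our main result, Theorem 4.2, also gives two sufficient conditions that apply to arbitrary laws. One is exponential decay of $a$, with no monotonicity. The other is a weak form of (1.2), without (1.3). Removing (1.3) matters, because no law satisfies both (1.2) and (1.3) (Corollary 3.4).

For localized $G_0$, the order $1/2$ is critical:

- If $\alpha<1/2$, no law gives a controllable system.
- If $\alpha=1/2$, a law with moderate tails gives controllability at every time exactly when $\mathbb E\exp(c|\xi|^{-2/3})<\infty$ for all $c>0$ and all odd moments of $1/\xi$ vanish (Theorem 5.1).
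- If $\alpha>1/2$, controllable laws exist, including bounded ones (Theorem 5.3). Each satisfies $\mathbb P(|\xi|\le\varepsilon)\sim c\,\varepsilon^{1/\alpha}$ as $\varepsilon\to0$, for some $c>0$.

The difficulty in the positive results is that $a$ may vanish, oscillate, or stay almost constant over long ranges. High frequencies then need not decay between two given times. We therefore first observe over the whole half-line. There the Mellin transform lets us replace $a$ by a function whose decay is read off from the positive moments of $\xi$. An iteration of the spectral inequality bounds the Fourier coefficients of the adjoint datum, and analyticity in time brings the observation back to $(0,T)$.

Section 2 collects preliminary facts. Section 3 proves the necessary condition, and Section 4 the sufficient ones. Section 5 applies them to specific laws, and Section 6 lists what remains open.

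### State of the art

Averaged control was introduced by Zuazua [18] and developed for PDEs by Lü and Zuazua [13]. For the heat equation, Bárcena-Petisco and Zuazua [4] showed the role of the law near zero diffusivity. For the Schrödinger equation with $\alpha=1$, Bárcena-Petisco and Et-Tahri [3] proved null averaged controllability under a hypothesis of type (1.2).

Deterministic time-fractional equations cannot be brought to permanent rest [14]. Recently, Chorfi, Et-tahri and Maniar [5] proved that the Caputo heat equation is not null controllable from a localized set even in the terminal sense $y(T)=0$. Their result concerns self-adjoint generators without randomness. They also observed that a Mittag–Leffler estimate of Xue is false. That estimate is used in [2, Proposition 5.2] to place the Rademacher law in $\mathcal C_\alpha$ for $\alpha<1/2$, and Corollary 3.4 shows that this proposition does not hold. As in [5], our negative result tests the observability inequality on data supported away from $G_0$. We need all powers of the Laplacian, because averaging can cancel every algebraic term of the Mittag–Leffler expansion.

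### Notational setting

Let $A=-\Delta$ with Dirichlet conditions, with eigenvalues $0<\lambda_0\le\lambda_1\le\cdots$ and real orthonormal eigenfunctions $e_n$. We write $z_n=\langle z,e_n\rangle$, and $\mathcal D$ is the space of finite linear combinations of the $e_n$. Weyl's bound $\#\{n:\lambda_n\le\Lambda\}\le C\Lambda^{d/2}$ implies $\sum\lambda_n^{-d}<\infty$.

The norms of $L^2(G)$ and $L^1(G_0)$ are $\|\cdot\|$ and $\|\cdot\|_{G_0}$, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The Mellin transform is $\widetilde f(\zeta)=\int_0^\infty s^{\zeta-1}f(s)\,ds$. Complex powers are principal. Positive constants $c,C$ may change from line to line and never depend on $z$.

## 2. Preliminaries on fractional calculus and averaged control

### 2.1. Fractional calculus

We use the following standard facts from [9, 16]. Put $\vartheta=(1-\alpha)\pi/4$ and let $\beta\in\{\alpha,1\}$. Then $|E_{\alpha,\beta}(-w)|\le C/(1+|w|)$ for $|\arg w|\le\pi/2+3\vartheta/2$. Hence $a$ and $b$ are bounded and holomorphic in an open sector containing

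$$
\mathcal S=\{s\ne0:|\arg s|\le\vartheta\}.
$$

They are continuous on $\mathbb R$, and $a(0)=1$. For $x\in\mathbb R$ and $p>0$,

$$
\int_0^\infty e^{-pt}t^{\beta-1}E_{\alpha,\beta}(\mathrm ixt^\alpha)\,dt=\frac{p^{\alpha-\beta}}{p^\alpha-\mathrm ix}.\tag{2.1}
$$

For real $x\ne0$ and $0<\operatorname{Re}\zeta<1$,

$$
\int_0^\infty s^{\zeta-1}E_{\alpha,1}(\mathrm ixs)\,ds=\frac{\pi(-\mathrm ix)^{-\zeta}}{\sin(\pi\zeta)\,\Gamma(1-\alpha\zeta)}.\tag{2.2}
$$

Finally, if $I^\nu$ denotes convolution on $(0,\infty)$ with $t^{\nu-1}/\Gamma(\nu)$, then

$$
a(\lambda t^\alpha)=I^{1-\alpha}\big[t^{\alpha-1}b(\lambda t^\alpha)\big].\tag{2.3}
$$

We also need the usual asymptotic expansion, with a remainder that is explicit in the order.

**Lemma 2.1.** *There is $C=C(\alpha)$ such that, for $n\ge1$ and real $x\ne0$,*

$$
\Big|E_{\alpha,1}(\mathrm ix)+\sum_{k=1}^{n-1}\frac{(\mathrm ix)^{-k}}{\Gamma(1-\alpha k)}\Big|\le\Big(\frac{Cn^\alpha}{|x|}\Big)^n.
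$$

**Proof.** Fix $\phi$ with $\pi/2<\phi<\min(\pi,\pi/(2\alpha))$, and let $H$ consist of the rays $\arg p=\pm\phi$, oriented upwards. Inversion of (2.1) gives

$$
E_{\alpha,1}(\mathrm ix)=\frac1{2\pi\mathrm i}\int_H\frac{e^pp^{\alpha-1}}{p^\alpha-\mathrm ix}\,dp.
$$

Insert

$$
\frac1{p^\alpha-\mathrm ix}=-\sum_{k=1}^{n-1}\frac{p^{\alpha(k-1)}}{(\mathrm ix)^k}+\frac{p^{\alpha(n-1)}}{(\mathrm ix)^{n-1}(p^\alpha-\mathrm ix)}.
$$

Hankel's formula for $1/\Gamma$ evaluates the terms of the sum. Since $|p^\alpha-\mathrm ix|\ge c|x|$ on $H$, the last term contributes at most $C|\cos\phi|^{-\alpha n}\Gamma(\alpha n)|x|^{-n}$. ∎

### 2.2. Averaged controllability

Averaging the Duhamel formula for (1.1) gives

$$
\mathbb E\,y(T)=a(-T^\alpha A)y_0+\int_0^Tt^{\alpha-1}b(-t^\alpha A)\mathbf 1_{G_0}u(T-t)\,dt.
$$

Define

$$
\mathcal O_T(z)=\int_0^Tt^{\alpha-1}\|b(t^\alpha A)z\|_{G_0}\,dt.
$$

The following duality is proved in [2, Section 2.2]. We recall the argument.

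**Proposition 2.2.** *System (1.1) is null averaged controllable at time $T$ if and only if*

$$
\|a(T^\alpha A)z\|\le C\,\mathcal O_T(z)\tag{2.4}
$$

*for all $z\in\mathcal D$, or equivalently for all $z\in L^2(G)$.*

**Proof.** Both sides of (2.4) are continuous on $L^2(G)$, and

$$
\langle\mathbb E\,y(T),z\rangle=\langle y_0,a(T^\alpha A)z\rangle+\int_0^T\!\!\int_{G_0}u(T-t)\,\overline{t^{\alpha-1}b(t^\alpha A)z}\,dx\,dt.
$$

Necessity follows from Hölder's inequality. Sufficiency follows from the Hahn–Banach theorem in $L^1((0,T)\times G_0)$. ∎

The next lemma takes the place of hypothesis (1.3).

**Lemma 2.3.** *For every law and every $\sigma\in(1,1/\alpha)$,*

$$
\int_0^{T^\alpha}\tau^{\sigma-1}\|a(\tau A)z\|_{G_0}\,d\tau\le C\,\mathcal O_T(z).
$$

**Proof.** Substitute $\tau=t^\alpha$ and use (2.3) and Fubini's theorem. It remains to bound $\int_v^Tt^{\alpha\sigma-1}(t-v)^{-\alpha}dt$ uniformly in $v\in(0,T)$. Since $\alpha\sigma<1$, this is at most $\int_0^Tt^{\alpha(\sigma-1)-1}dt$, which is finite because $\sigma>1$. ∎

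The spectral inequality of [1, Theorems 3 and 5], in the form of [2, Lemma 5.4], states that $\|f\|\le Ce^{C\sqrt\Lambda}\|f\|_{G_0}$ for $f\in\operatorname{span}\{e_n:\lambda_n\le\Lambda\}$. Apply it to the low-frequency part of $f\in\mathcal D$. With Weyl's bound and the triangle inequality, we obtain $C_0>0$ such that

$$
\sum_n|f_n|\le e^{C_0\sqrt\Lambda}\Big(\|f\|_{G_0}+\sum_{\lambda_n>\Lambda}|f_n|\Big),\qquad f\in\mathcal D,\ \Lambda\ge1.\tag{2.5}
$$

## 3. Lack of null averaged controllability

**Theorem 3.1.** *Let $G_0$ be localized. There is $c_*=c_*(\alpha,G,G_0)>0$ such that, for every law and every $T>0$, null averaged controllability at time $T$ implies $\kappa T^{\alpha/2}\ge c_*$.*

Fix an open ball $B\subset G$ at positive distance from $G_0$. The proof rests on the following estimate.

**Lemma 3.2.** *There is $\ell>0$, depending only on $\alpha$ and $\operatorname{dist}(B,G_0)$, such that for all $\phi\in C_c^\infty(B)$, $\tau>0$ and integers $k\ge1$,*

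$$
\|b(\tau A)A^k\phi\|_{G_0}\le C\,(2k)!\,\ell^{-2k}\|\phi\|.
$$

**Proof.** We use exponential weights, as in Combes and Thomas [6]. Let $\arg w=\pm\vartheta$ and $c_1=\frac14\sin(\vartheta/2)$. Put

$$
\psi=c_1|w|^{1/2}\operatorname{dist}(\cdot,B),\qquad v=(A-w)^{-1}\phi,\qquad f=e^\psi v.
$$

Testing the equation for $v$ against $e^{2\psi}v\in H_0^1(G)$ gives

$$
\big|\|\nabla f\|^2-w\|f\|^2\big|\le\|\phi\|\|f\|+c_1^2|w|\|f\|^2+2c_1|w|^{1/2}\|f\|\|\nabla f\|.
$$

With $J=\|\nabla f\|^2+|w|\|f\|^2$, the left side is at least $4c_1J$, and the last two terms total at most $2c_1J$. Hence $\|f\|\le C\|\phi\|/|w|$. With $\ell=c_1\operatorname{dist}(B,G_0)$, this gives

$$
\|(A-w)^{-1}\phi\|_{G_0}\le C|w|^{-1}e^{-\ell\sqrt{|w|}}\|\phi\|.
$$

Apply Cauchy's formula on $\partial\mathcal S$ to $b(\tau w)w^ke^{-\varepsilon w}$, and let $\varepsilon\to0$. We obtain

$$
\|b(\tau A)A^k\phi\|_{G_0}\le C\|\phi\|\int_0^\infty\rho^{k-1}e^{-\ell\sqrt\rho}\,d\rho=2C\,\Gamma(2k)\,\ell^{-2k}\|\phi\|.\qquad∎
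$$

**Proof of Theorem 3.1.** Put $m(w)=a(T^\alpha w^2)$.

**Step 1.** We show that $m$ is exponentially small on a set with bounded gaps. Apply (2.4) to $z=A^k\phi$, with $\phi\in C_c^\infty(B)$. By Lemma 3.2,

$$
|m(\sqrt{\lambda_n})|\,\lambda_n^k\,|\phi_n|\le C(2k)!\,\ell^{-2k}\|\phi\|.
$$

Multiplying by $(\ell/2)^{2k}/(2k)!$ and summing over $k\ge1$ gives

$$
|m(\sqrt{\lambda_n})|\,|\phi_n|\,\big(\cosh(\ell\sqrt{\lambda_n}/2)-1\big)\le C\|\phi\|.\tag{3.1}
$$

Fix $\chi\in C_c^\infty(B)$ with $\|\chi\|=1$, and take $\phi=\chi e^{\mathrm i\omega x_1}$ with $\omega\ge1$. Then $\|(A-\omega^2)\phi\|\le L\omega/2$ for some $L=L(\chi)>0$. The modes with $|\sqrt{\lambda_n}-\omega|>L$ therefore carry at most a quarter of $\|\phi\|^2$. By Weyl's bound, one of the other modes has $|\phi_n|\ge c\,\omega^{-d/2}$. Thus (3.1) shows that, for large $\omega$, the interval $[\omega-L,\omega+L]$ contains a point $w$ with $|m(w)|\le e^{-\ell w/4}$.

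**Step 2.** We fill the gaps by interpolation. Let $\omega$ be large, and set

$$
\varepsilon=\min\Big(\frac{\sin(\vartheta/2)}{12L},\frac{\ell}{16\log2}\Big),\qquad n=\lfloor\varepsilon\omega\rfloor.
$$

For $1\le j\le n$, choose a point $w_j$ from Step 1 with $|w_j-\omega-3jL|\le L$. Then $0<w_j-\omega\le4jL$ and $|w_i-w_j|\ge L|i-j|$. The $j$th Lagrange basis polynomial for these nodes has modulus at $\omega$ at most

$$
\prod_{i\ne j}\frac{4i}{|i-j|}=4^{n-1}\binom nj.
$$

The function $m$ is holomorphic and uniformly bounded on the disc $|w-\omega|\le\omega\sin(\vartheta/2)$. The nodes lie within one third of its radius from the centre, so Hermite's formula bounds the interpolation error at $\omega$ by $C2^{-n}$. Hence

$$
|m(\omega)|\le8^ne^{-\ell\omega/4}+C2^{-n}\le C2^{-\varepsilon\omega}.
$$

The theorem follows with $c_*=\varepsilon\log2$. ∎

The condition $\kappa>0$ restricts both the order and the law.

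**Proposition 3.3.** *Assume $\kappa>0$. Then:*

1. *$\alpha\ge1/2$, and $\mathbb P(|\xi|\le\varepsilon)\le C\varepsilon^{1/\alpha}$ for all $\varepsilon>0$.*
2. *If $\alpha>1/2$, then $\mathbb P(|\xi|\le\varepsilon)\sim c\,\varepsilon^{1/\alpha}$ as $\varepsilon\to0$, for some $c>0$.*
3. *$\int_0^\infty t^\alpha|b(t^\alpha)|\,dt=\infty$.*

**Proof.** By (2.1), for $p>0$,

$$
\mathcal L(p):=\int_0^\infty e^{-pt}\operatorname{Re}a(t^\alpha)\,dt=p^{2\alpha-1}\,\mathbb E\frac1{p^{2\alpha}+\xi^2}.
$$

The integral shows that $\mathcal L$ is bounded and $C^1$ on $[0,\infty)$. The expectation shows that $\mathcal L(p)\ge cp^{2\alpha-1}$ for $p\le1$. Boundedness therefore forces $\alpha\ge1/2$. Moreover $\mathcal L(0)>0$, since otherwise $\mathcal L(p)=O(p)$, although $2\alpha-1<1$. The inequality $\mathbb P(|\xi|\le p^\alpha)\le2p\mathcal L(p)$ completes the first assertion.

Let $\alpha>1/2$ and $\beta=1/(2\alpha)<1$. As $q\to0$,

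$$
\int_0^\infty e^{-qt}\,\mathbb Ee^{-t\xi^2}dt=\mathbb E\frac1{q+\xi^2}\sim\mathcal L(0)q^{\beta-1}.
$$

Karamata's Tauberian theorem for monotone densities [7, Section XIII.5] gives $\mathbb Ee^{-t\xi^2}\sim\mathcal L(0)t^{-\beta}/\Gamma(1-\beta)$ as $t\to\infty$. Its version at the origin then gives $\mathbb P(\xi^2\le v)\sim cv^\beta$, which is the second assertion.

By (2.1), the Laplace transform of $t^{\alpha-1}\operatorname{Re}b(t^\alpha)$ is $p^{1-\alpha}\mathcal L(p)$. Its derivative is unbounded near $0$, which proves the third assertion. ∎

**Corollary 3.4.** *The class $\mathcal C_\alpha$ is empty for every $\alpha\in(0,1)$. If $\alpha<1/2$ and $G_0$ is localized, (1.1) is not null averaged controllable for any law at any time.*

**Proof.** Conditions (1.2) and (1.3), with $t=T$ and $t'=\delta T$, give $|a(s)|+|b(s)|\le Ce^{-cs^r}$. Then $\kappa=\infty$, and Proposition 3.3(3) is contradicted. The second statement follows from Theorem 3.1 and Proposition 3.3(1). ∎

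## 4. Null averaged controllability

**Definition 4.1.** The variable $\xi$ has *moderate tails* if all its moments are finite and

$$
\|\xi\|_q\le C(q/p)^\gamma\|\xi\|_p,\qquad1\le p\le q<\infty,
$$

for some $\gamma\in[0,\alpha)$. If the law of $\xi$ is symmetric, we allow $\gamma\in[0,1+\alpha)$.

Every bounded variable has moderate tails, with $\gamma=0$. So does every symmetric variable whose moments have Gaussian or exponential growth, that is, $\|\xi\|_p\asymp\sqrt p$ or $\|\xi\|_p\asymp p$.

In our main result, $G_0$ need not be localized.

**Theorem 4.2.** *Let $G$ be a bounded, Lipschitz, locally star-shaped domain, let $G_0\subset G$ have positive measure, and let $\alpha\in(0,1)$ and $T>0$. System (1.1) is null averaged controllable at time $T$ in each of the following cases.*

*(i) The variable $\xi$ has moderate tails and $\kappa T^{\alpha/2}>C_*$, where $C_*\in(0,\infty)$ depends only on $\alpha$, $G$, $G_0$ and the law of $\xi$.*

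*(ii) There are $c,C>0$ such that $|a(s)|\le Ce^{-cs}$ for $s>0$.*

*(iii) There are $c>0$, $r>1/2$ and $\delta\in(0,1)$ such that, for all large $s$,*

$$
|a(s)|\le e^{-cs^r}\int_{\delta s}^s|a(v)|\,dv.
$$

Theorems 3.1 and 4.2(i) together give the criterion.

**Corollary 4.3.** *Let $G_0$ be localized and let $\xi$ have moderate tails. Then (1.1) is null averaged controllable at every time if and only if $\kappa=\infty$. It is so at some time if and only if $\kappa>0$.*

**Remark 1.** Condition (1.2) alone implies (iii), with different constants $c$ and $\delta$. To see this, take $t=T$ and $s=\lambda T^\alpha$, and integrate with respect to $v=\lambda t'^\alpha$ over $\delta T\le t'\le(1+\delta)T/2$.

In all three cases $\kappa>0$, and we assume this for the rest of the section. Thus $\alpha\ge1/2$. Fix $\sigma\in(1,1/\alpha)\subset(1,2)$, and define the observation over the half-line by

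$$
\mathcal N(z)=\int_0^\infty\tau^{\sigma-1}\|a(\tau A)z\|_{G_0}\,d\tau,\qquad z\in\mathcal D.
$$

Call $g:(0,\infty)\to\mathbb C$ *admissible* if it is real-analytic, not identically zero, integrable at infinity, and satisfies

$$
\int_\tau^\infty\|g(vA)z\|_{G_0}\,dv\le C\tau^{1-\sigma}\mathcal N(z),\qquad\tau>0,\ z\in\mathcal D.\tag{4.1}
$$

The function $a$ itself is admissible. For admissible $g$, the function

$$
\Psi_g(s)=-\log\int_s^\infty|g(v)|\,dv
$$

is continuous, strictly increasing and tends to infinity. We denote its inverse by $X_g$. Note that $\Psi_a$ is bounded below and that $\liminf_{s\to\infty}\Psi_a(s)/\sqrt s\ge\kappa$.

We need three lemmas. The first constructs an admissible function with regular decay.

**Lemma 4.4.** *If $\xi$ has moderate tails, there are an admissible $g$ and $L_0\ge1$ such that $X_g(LN)\le\frac14L^2X_g(N)$ for all sufficiently large $N$ and all $L\ge L_0$.*

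**Proof.** If the law is symmetric, put $\eta=|\xi|$ and $\beta_0=1-\alpha$. Otherwise put $\eta=\mathrm i\xi$ and $\beta_0=2-\alpha$. By Definition 4.1, we can choose $\beta$ with $\beta_0<\beta<2-\gamma$.

**Step 1.** We compute the Mellin transform of $a$. By Proposition 3.3, $\xi\ne0$ almost surely, and $\mathbb E|\xi|^{-x}<\infty$ for $0<x<1/\alpha$. Formula (2.2) gives

$$
\pi\,\mathbb E(-\mathrm i\xi)^{-\zeta}=\sin(\pi\zeta)\,\Gamma(1-\alpha\zeta)\,\widetilde a(\zeta)
$$

for $0<\operatorname{Re}\zeta<1$. By analytic continuation, this holds for $0<\operatorname{Re}\zeta<1/\alpha$.

Let $\zeta=\sigma+\mathrm iy$. The complex conjugate of $\mathbb E(-\mathrm i\xi)^{-\zeta}$ is $\mathbb E(\mathrm i\xi)^{\zeta-2\sigma}$. In the symmetric case we also have $\mathbb E(-\mathrm i\xi)^{-\zeta}=\cos(\pi\zeta/2)\,\mathbb E|\xi|^{-\zeta}$, and $|\cos(\pi\zeta/2)|\ge ce^{\pi|y|/2}$ because $1<\sigma<2$. In both cases, Stirling's formula yields

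$$
|\mathbb E\,\eta^{\zeta-2\sigma}|\le C(1+|y|)\,e^{\beta_0\pi|y|/2}\,|\widetilde a(\zeta)|.\tag{4.2}
$$

**Step 2.** Define

$$
g(s)=\mathbb E\big[\eta^{-2\sigma}\exp(-s^{1/\beta}\eta^{-1/\beta})\big].
$$

We have $\operatorname{Re}\eta^{-1/\beta}\ge c|\xi|^{-1/\beta}$, because $\beta>1$ when $\eta=\mathrm i\xi$. The integrand is therefore bounded by $C|s|^{-2\sigma}$ in a small sector around $(0,\infty)$, and $g$ is holomorphic there. For $x=\operatorname{Re}\zeta\ge\sigma$, Fubini's theorem gives

$$
\int_0^\infty s^{x-1}|g(s)|\,ds\le C^x\Gamma(\beta x)\,\mathbb E|\xi|^{x-2\sigma},\qquad\widetilde g(\zeta)=\beta\,\Gamma(\beta\zeta)\,\mathbb E\,\eta^{\zeta-2\sigma}.\tag{4.3}
$$

In particular $\widetilde g(2\sigma)\ne0$, so $g\not\equiv0$.

Since $\beta>\beta_0$, (4.2) implies $|\widetilde g(\zeta)|\le Ce^{-c|y|}|\widetilde a(\zeta)|$ on the line $\zeta=\sigma+\mathrm iy$. On this line,

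$$
|\widetilde a(\zeta)|\,\|A^{-\zeta}z\|_{G_0}=\Big\|\int_0^\infty\tau^{\zeta-1}a(\tau A)z\,d\tau\Big\|_{G_0}\le\mathcal N(z).
$$

Mellin inversion now gives

$$
\|g(vA)z\|_{G_0}\le\frac{v^{-\sigma}}{2\pi}\int_{\mathbb R}|\widetilde g(\zeta)|\,\|A^{-\zeta}z\|_{G_0}\,dy\le Cv^{-\sigma}\mathcal N(z).
$$

Integrating in $v$ proves (4.1), so $g$ is admissible.

**Step 3.** We estimate $X_g$. Put

$$
M_k=\int_0^\infty s^{k+2\sigma-1}|g(s)|\,ds,\qquad\omega_k=k^\beta\|\xi\|_k.
$$

For real $k\ge1$, $\omega_k$ increases to infinity, and $\omega_{Lk}\le CL^{\beta+\gamma}\omega_k$ for $L\ge1$. If $k\ge2$ is an even integer, then $|\mathbb E\,\eta^k|=\mathbb E|\xi|^k$. Hence (4.3) and the inequality $M_k\ge|\widetilde g(k+2\sigma)|$ give

$$
(c_1\omega_k)^k\le M_k\le(C_1\omega_k)^k.
$$

Let $k$ be even and large. At $s=eC_1\omega_k$ we have $e^{-\Psi_g(s)}\le s^{-k}M_k\le e^{-k}$. Therefore $X_g(k)\le eC_1\omega_k$.

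At $s=c_1\omega_k/2$, the interval $(0,s)$ contributes at most $s^kM_0\le M_k/2$ to $M_k$. The Cauchy–Schwarz inequality on $(s,\infty)$, with $s\ge1$ and $\sigma<2$, gives

$$
M_k^2/4\le e^{-\Psi_g(s)}M_{2k+4}.
$$

Since $M_{2k+4}\le C^k\omega_k^{2k}$, we get $\Psi_g(s)\le C_2k$. Therefore $X_g(C_2k)\ge c_1\omega_k/2$.

These two bounds and monotonicity show that $X_g(N)\asymp\omega_N$ for large $N$. Thus $X_g(LN)\le CL^{\beta+\gamma}X_g(N)$, and the lemma follows from $\beta+\gamma<2$. ∎

The second lemma is a form of the Lebeau–Robbiano argument [12]. If the observation is bounded, a large Fourier coefficient forces another large coefficient at a high frequency. For $z\in\mathcal D$, put

$$
N_n=\log(\lambda_n^{d-1}|z_n|)\in[-\infty,\infty).
$$

**Lemma 4.5.** *Let $g$ be admissible. There are $c_0,N_*>0$ with the following property. If $z\in\mathcal D$, $\mathcal N(z)\le1$ and $N:=N_n\ge\max(N_*,\sqrt{\lambda_n})$, then some index $j$ satisfies*

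$$
\sqrt{\lambda_j}\ge c_0N\qquad\text{and}\qquad N_j\ge\Psi_g\Big(\frac{\lambda_j}{\lambda_n}X_g(N/2)\Big).
$$

**Proof.** Put $c_0=1/(4C_0)$, $\Lambda=(c_0N)^2$ and $\tau=X_g(N/2)/\lambda_n$. If $N_*$ is large, then $\Lambda\ge1$ and $\tau\ge N^{-2}$. For every $j$,

$$
|z_j|\int_\tau^\infty|g(v\lambda_j)|\,dv=\lambda_j^{-d}e^{N_j-\Psi_g(\tau\lambda_j)}.
$$

Apply (2.5) to $g(vA)z$ and integrate over $v>\tau$. Keeping only the $n$th term on the left and using (4.1), we find

$$
N^{-2d}e^{N/2}\le e^{N/4}\Big(CN^{2(\sigma-1)}+\sum_{\lambda_j>\Lambda}\lambda_j^{-d}e^{N_j-\Psi_g(\tau\lambda_j)}\Big).
$$

Since $\sum\lambda_j^{-d}<\infty$, the exponents in the last sum cannot all be negative when $N_*$ is large. ∎

The third lemma returns to a finite time interval. It uses a compactness argument; see [8] for a related one in parabolic control.

**Lemma 4.6.** *There is $\varepsilon_0=\varepsilon_0(\alpha)\in(0,1)$ with the following property. Put $W_n=\exp\big(\varepsilon_0\Psi_a(T^\alpha\lambda_n/4)\big)$. If*

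$$
|z_n|\le CW_n\,\mathcal N(z)\qquad\text{for all }n\text{ and all }z\in\mathcal D,\tag{4.4}
$$

*then (2.4) holds.*

**Proof.** By Cauchy's estimate, $a'$ is bounded on $[1,\infty)$. Hence

$$
|a(s)|^2\le2\int_s^\infty|a||a'|\le Ce^{-\Psi_a(s)},\qquad s\ge1.
$$

For $\rho\ge2$, apply the two-constants theorem in the domains $\{\rho/2<|s|<2\rho,\ 0<\pm\arg s<\vartheta\}$. At points with $|s|=\rho$ and $|\arg s|\le\vartheta/2$, the harmonic measure of the real side is at least a constant $4\varepsilon_0>0$, depending only on $\alpha$. Since $a$ is bounded and $\Psi_a$ is bounded below, we obtain

$$
|a(s)|\le Ce^{-2\varepsilon_0\Psi_a(|s|/2)},\qquad|\arg s|\le\vartheta/2.
$$

Thus, for $\tau$ in $U=\{|\tau|>T^\alpha/2,\ |\arg\tau|<\vartheta/2\}$,

$$
W_n|a(\tau\lambda_n)|\le Ce^{-\varepsilon_0\Psi_a(|\tau|\lambda_n/2)}\le Ce^{-c\sqrt{|\tau|\lambda_n}}.\tag{4.5}
$$

By (4.4) and (4.5), $\|a(T^\alpha A)z\|\le C\mathcal N(z)$. It remains to prove that $\mathcal N(z)\le C\mathcal O_T(z)$.

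Suppose instead that $z^k\in\mathcal D$ satisfy $\mathcal N(z^k)=1$ and $\mathcal O_T(z^k)\to0$. By (4.4), we may assume that $z_n^k\to\zeta_n$ for every $n$, with $|\zeta_n|\le CW_n$. By (4.5), the function

$$
F(\tau)=\sum_n\zeta_na(\tau\lambda_n)e_n
$$

is holomorphic from $U$ to $L^2(G)$. Moreover $a(\tau A)z^k\to F(\tau)$ on $U$, with $\|a(\tau A)z^k\|\le Ce^{-c\sqrt{|\tau|}}$.

By Lemma 2.3, the contribution of $(0,T^\alpha)$ to $\mathcal N(z^k)$ tends to zero. Therefore $F(\tau)$ vanishes on $G_0$ for $T^\alpha/2<\tau<T^\alpha$, and by analyticity for all $\tau\in U$. By dominated convergence, the contribution of $(T^\alpha,\infty)$ also tends to zero. This contradicts $\mathcal N(z^k)=1$. ∎

**Proof of Theorem 4.2.** In each case we prove (2.4). In cases (i) and (ii), it suffices to prove (4.4), and by homogeneity to show that $|z_n|\le CW_n$ whenever $\mathcal N(z)\le1$.

**Step 1: case (i).** Take $g$ and $L_0$ from Lemma 4.4, and $c_0$ and $N_*$ from Lemma 4.5. Enlarge $N_*$ so that Lemma 4.4 applies from $N_*/2$ on. Put $K=\max(1,L_0/c_0,2/c_0)$. Call an index $n$ *bad* if

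$$
N_n\ge\max(N_*,K\sqrt{\lambda_n}).
$$

Suppose that bad indices exist. There are finitely many, so we can choose one for which $N=N_n$ is largest. Let $j$ be given by Lemma 4.5, and put $L=2K\sqrt{\lambda_j}/N\ge L_0$. Since $\lambda_n\le N^2/K^2$,

$$
\frac{\lambda_j}{\lambda_n}X_g(N/2)\ge\frac{L^2}4X_g(N/2)\ge X_g(LN/2)=X_g(K\sqrt{\lambda_j}).
$$

Hence $N_j\ge K\sqrt{\lambda_j}\ge2N$. So $j$ is bad, which contradicts the choice of $n$.

There are therefore no bad indices, and $|z_n|\le Ce^{K\sqrt{\lambda_n}}$. If $\kappa T^{\alpha/2}>C_*:=2K/\varepsilon_0$, then $e^{K\sqrt{\lambda_n}}\le CW_n$, as required. The constant $C_*$ does not depend on $T$.

**Step 2: case (ii).** Apply Lemma 4.5 to $g=a$, and write $X=X_a$ and $D=1/\varepsilon_0>1$. By hypothesis, after enlarging $N_*$, we have $X(N)\le C_1N$ for $N\ge N_*/2$. Put $\varepsilon=\min(1,c_0^2)/(2C_1^2D^2)$. Now call $n$ *bad* if

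$$
N_n\ge N_*\qquad\text{and}\qquad\lambda_n\le\varepsilon X(DN_n)X(N_n/2).
$$

Suppose again that $n$ is bad with $N=N_n$ largest. Then $\lambda_n\le N^2$, so Lemma 4.5 gives an index $j$ with

$$
X(N_j)\ge\frac{\lambda_j}{\varepsilon X(DN)}\ge\frac{c_0^2N}{\varepsilon C_1D}\ge X(2DN).
$$

It follows that $N_j\ge2DN$, and then that

$$
\lambda_j\le\varepsilon X(N_j)X(DN)\le\varepsilon X(DN_j)X(N_j/2).
$$

So $j$ is bad and $N_j>N$, a contradiction.

Choose $N'\ge N_*$ with $\varepsilon X(N'/2)\ge4/T^\alpha$. Since no index is bad, $N_n\ge N'$ implies $X(DN_n)<T^\alpha\lambda_n/4$. Thus, for every $n$,

$$
N_n\le\max\big(N',\varepsilon_0\Psi_a(T^\alpha\lambda_n/4)\big),
$$

which gives $|z_n|\le CW_n$.

**Step 3: case (iii).** Here we use a telescoping argument in the manner of Miller [15]. Put $R(s)=\int_s^\infty|a(v)|\,dv$. Integrating the hypothesis gives, for large $s$,

$$
R(s)\le e^{-cs^r/2}R(\delta s).\tag{4.6}
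$$

Since $R$ is strictly decreasing, it follows that $q:=\sup_nR(T^\alpha\lambda_n)/R(\delta T^\alpha\lambda_n)<1$. For $z\in\mathcal D$, define the bounded function

$$
S(\tau)=\sum_n|z_n|\lambda_n^{-1}R(\tau\lambda_n).
$$

Then $S(T^\alpha)\le qS(\tau)$ for $\tau\le\delta T^\alpha$.

Since $r>1/2$, we can choose $\nu>1/2$ with $(2\nu-1)r>\nu$. Apply (2.5) to $a(vA)z$ with $\Lambda=\tau^{-2\nu}$, and integrate over $\tau<v<T^\alpha$. Lemma 2.3 and (4.6) give, for small $\tau$,

$$
(1-q)S(\tau)\le e^{C_0\tau^{-\nu}}\Big(C\tau^{1-\sigma}\mathcal O_T(z)+e^{-\frac c2\tau^{-(2\nu-1)r}}S(\delta\tau)\Big).
$$

Put $H(\tau)=e^{-2C_0\tau^{-\nu}}S(\tau)$. There is then $\tau_1\in(0,\delta T^\alpha]$, independent of $z$, such that

$$
H(\tau)\le C\mathcal O_T(z)+\tfrac12H(\delta\tau),\qquad0<\tau\le\tau_1.
$$

Taking the supremum over $\tau\le\tau_1$ gives $S(\tau_1)\le C\mathcal O_T(z)$. The hypothesis also gives $|a(T^\alpha\lambda_n)|\le C\lambda_n^{-1}R(\tau_1\lambda_n)$ for all $n$. Hence $\|a(T^\alpha A)z\|\le CS(\tau_1)$, and (2.4) follows. ∎

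## 5. Controllable and non-controllable laws

### 5.1. The order 1/2

At the critical order, the condition on $\kappa$ can be stated directly in terms of the law.

**Theorem 5.1.** *Let $\alpha=1/2$. Then $\kappa=\infty$ (resp. $\kappa>0$) if and only if*

$$
\mathbb E\exp(c|\xi|^{-2/3})<\infty\quad\text{for every (resp. some) }c>0,
$$

*and $\mathbb E\,\xi^{-k}=0$ for all odd $k\ge1$. If $G_0$ is localized and $\xi$ has moderate tails, these conditions characterize null averaged controllability at every (resp. some) time.*

**Proof.** Suppose that $0<h<\kappa$. The power series of $E_{1/2,1}$ gives $\operatorname{Re}a(s)=\mathbb Ee^{-s^2\xi^2}$. Hence

$$
\mathbb P(|\xi|\le\varepsilon)\le C\exp(s^2\varepsilon^2-h\sqrt s),\qquad s>0.
$$

With $s^{3/2}=h/(2\varepsilon^2)$, the right side is $C\exp\big(-(h/2)^{4/3}\varepsilon^{-2/3}\big)$. So the exponential moment is finite for $c<(h/2)^{4/3}$.

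We may now average the expansion in Lemma 2.1. Since $a$ decays faster than every power, $\mathbb E\,\xi^{-k}/\Gamma(1-k/2)=0$ for all $k\ge1$. The factor $1/\Gamma(1-k/2)$ is nonzero exactly when $k$ is odd.

Conversely, suppose that the odd moments of $1/\xi$ vanish and that $M=\mathbb E\exp(c|\xi|^{-2/3})<\infty$. Then $\mathbb E|\xi|^{-n}\le M(3n/(2ec))^{3n/2}$. Lemma 2.1 gives

$$
|a(s)|\le M\big(Cn^2c^{-3/2}/s\big)^n,\qquad n\ge1,
$$

with an absolute constant $C$. Taking $n=\lfloor(c^{3/2}s/(eC))^{1/2}\rfloor$ yields $\kappa\ge c^{3/4}/\sqrt{eC}$. The last assertion follows from Corollary 4.3. ∎

The next statement needs no assumption on the tails.

**Corollary 5.2.** *Let $\alpha\in(0,1)$, let $G_0$ be localized, and suppose that $|\xi|\ge\varepsilon>0$ almost surely. For any $T>0$, system (1.1) is null averaged controllable at time $T$ if and only if $\alpha=1/2$ and the law of $\xi$ is symmetric.*

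**Proof.** Controllability gives $\kappa>0$, so $\alpha=1/2$ by Proposition 3.3. By Theorem 5.1, the bounded variables $1/\xi$ and $-1/\xi$ have the same moments, and hence the same law. Conversely, if $\alpha=1/2$ and $\xi$ is symmetric, then $0<a(s)=\mathbb Ee^{-s^2\xi^2}\le e^{-\varepsilon^2s^2}$, and Theorem 4.2(ii) applies. ∎

### 5.2. Orders above 1/2

**Example 1.** Let $\alpha\in(1/2,1)$ and $\beta=1/(2\alpha)$. Consider the following density of Lamperti type (see [10]):

$$
\rho(x)=\frac{\sin\pi\beta}{\pi}\,\frac{|x|^{1/\alpha-1}}{1+2|x|^{1/\alpha}\cos\pi\beta+|x|^{2/\alpha}},\qquad x\in\mathbb R.
$$

Cauchy's formula for $q^{\beta-1}/(1+q^\beta)$ on the plane cut along $(-\infty,0]$ gives the classical identity

$$
\int_{\mathbb R}\frac{\rho(x)}{q+x^2}\,dx=\frac{q^{\beta-1}}{1+q^\beta},\qquad q>0.
$$

Multiplying by $q$ and letting $q\to\infty$ confirms that $\int\rho=1$. By (2.1) and this identity with $q=p^{2\alpha}$, the Laplace transform of $a(t^\alpha)$ is $1/(1+p)$. Hence

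$$
a(s)=e^{-|s|^{1/\alpha}}.\tag{5.1}
$$

This law satisfies (1.2), and Theorem 4.2 gives null averaged controllability at every time. For $\alpha=1/2$, formula (5.1) holds for the Rademacher law.

**Theorem 5.3.** *Let $\alpha\in(0,1)$ and let $G_0$ be localized. The following are equivalent:*

1. *$\alpha\ge1/2$.*
2. *For some law, (1.1) is null averaged controllable at some time.*
3. *For some bounded symmetric law, (1.1) is null averaged controllable at every time.*

**Proof.** By Corollaries 3.4 and 5.2, it remains to prove assertion 3 when $\alpha>1/2$. We truncate the density $\rho$ and restore the lost negative moments by a correction near the origin, in the spirit of Stieltjes' indeterminate moment problem.

Fix $\nu$ with $1/(4-2\alpha)<\nu<1/2$. The function $\Theta(w)=\exp(-(1-w)^\nu)$ is holomorphic off $[1,\infty)$, and $|\Theta(w)|\le Ce^{-c|w|^\nu}$. For $0\le v\le1/4$ and integers $k\ge0$, Cauchy's formula gives

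$$
v^k\Theta(v)=\frac1\pi\int_1^\infty\frac{w^k\operatorname{Im}\Theta(w+\mathrm i0)}{w-v}\,dw.
$$

For $R\ge2$ and $w>1$, define

$$
h(w)=\frac{\operatorname{Im}\Theta(w+\mathrm i0)}{\pi}\int_{|x|>R}\frac{\rho(x)\,dx}{\Theta(x^{-2})(w-x^{-2})}.
$$

Then, with constants independent of $R$,

$$
\int_1^\infty w^kh(w)\,dw=\int_{|x|>R}x^{-2k}\rho(x)\,dx,\qquad|h(w)|\le Ce^{-cw^\nu}\int_{|x|>R}\rho.
$$

Consequently the even function

$$
f(x)=|x|^{-3}h(x^{-2})\mathbf 1_{\{0<|x|<1\}}-\rho(x)\mathbf 1_{\{|x|>R\}}
$$

satisfies $\int x^{-n}f=0$ for all integers $n\ge0$, and $\int|x|^{-n}|f|\le(Cn^{1/(2\nu)})^n$ for $n\ge1$.

Since $\rho(x)\ge c|x|^{1/\alpha-1}$ for $|x|<1$, we have $\rho+f\ge0$ when $R$ is large. Thus $\rho+f$ is a symmetric probability density supported in $[-R,R]$. For this law, (5.1) and Lemma 2.1 give

$$
|a(s)-e^{-s^{1/\alpha}}|\le\inf_{n\ge1}\big(Cn^{1/r}/s\big)^n\le Ce^{-cs^r},\qquad s\ge1,
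$$

where $1/r=\alpha+1/(2\nu)<2$. Hence $\kappa=\infty$, and Corollary 4.3 applies. ∎

### 5.3. Heavy tails

Our last result shows that Corollary 4.3 fails without an assumption on the tails, and that $r=1/2$ cannot be allowed in Theorem 4.2(iii). The use of Runge's theorem follows Koenig [11].

**Proposition 5.4.** *Let $\alpha\in[1/2,1)$, $G=(0,\pi)$, and let $G_0$ be localized. There are a symmetric law with $a(s)=e^{-\sqrt{|s|}}$ and a symmetric law with $\kappa=\infty$ such that, for each of them, (1.1) is not null averaged controllable at any time.*

**Proof. Step 1.** For $R\ge0$, the function $\phi_R(t)=(t^{-\alpha/2}+Rt^{-\alpha})^{-1}$ is the reciprocal of a Stieltjes function, and hence a Bernstein function [17, Theorem 7.3]. Since $\phi_R(0+)=0$, there is a random variable $S_R\ge0$ with $\mathbb Ee^{-tS_R}=e^{-\phi_R(t)}$. Moreover $S_R\to0$ in probability as $R\to\infty$.

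Let $\xi_*$ be a symmetric variable satisfying (5.1). Given $R_0=0$ and $R_1,\dots,R_k>0$, put

$$
\xi_k=\xi_*(S_{R_0}+\dots+S_{R_k})^\alpha,
$$

where all variables on the right are independent. The function $a_k$ associated with $\xi_k$ satisfies

$$
a_k(\omega^2)=\exp\Big(-\sum_{j=0}^k\frac{\omega^2}{\omega+R_j}\Big)\ge e^{-(k+1)\omega},\qquad\omega>0.
$$

We have $\omega^2/(\omega+R)=\omega-R+R^2/(\omega+R)$, and the last term is the Laplace transform of a finite measure. Expanding its exponential shows that $a_k(\omega^2)=\int e^{-\omega v}\,dm_k(v)$ for a finite signed measure $m_k$ on $[1,\infty)$.

**Step 2.** We show that (2.4) fails for $\xi_k$ at every time. Let $P$ be a real polynomial, and put $z(x)=\operatorname{Im}P(e^{\mathrm ix})\in\mathcal D$. Define the compact star-shaped set

$$
\mathcal K=\{\varrho e^{\pm\mathrm ix}:0\le\varrho\le1,\ x\in\overline{G_0}\}.
$$

The function

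$$
F(t)=a_k(t^\alpha A)z=\int\operatorname{Im}P\big(e^{-vt^{\alpha/2}+\mathrm ix}\big)\,dm_k(v)
$$

is absolutely continuous in $t$ and tends to zero at infinity. Differentiating under the integral gives

$$
\|F(0)\|_{G_0}\le\int_0^\infty\|F'(t)\|_{G_0}\,dt\le C\max_{\mathcal K}|P'|.
$$

Inverting (2.3), we have $t^{\alpha-1}b(t^\alpha A)z=t^{\alpha-1}F(0)/\Gamma(\alpha)+I^\alpha F'(t)$. Hence $\mathcal O_T(z)\le C\max_{\mathcal K}|P'|$.

Since $G_0$ is localized, there is $w_0\notin\mathcal K$ with $|w_0|<e^{-(k+1)T^{\alpha/2}}$. The lower bound on $a_k$ gives $|P'(w_0)|\le C\|a_k(T^\alpha A)z\|$. So (2.4) would imply $|Q(w_0)|\le C\max_{\mathcal K}|Q|$ for all real polynomials $Q$. As $\mathcal K$ is invariant under conjugation, the same would hold for complex polynomials. This contradicts Runge's theorem, because $\mathcal K\cup\{w_0\}$ has connected complement. The case $k=0$ gives the first law.

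**Step 3.** We choose the $R_j$ inductively. Once $R_0,\dots,R_k$ are fixed, Step 2 provides $z^k\in\mathcal D$ such that, for the law of $\xi_k$,

$$
\|a((k+1)^\alpha A)z^k\|>k\,\mathcal O_{k+1}(z^k).\tag{5.2}
$$

By dominated convergence, both sides are continuous under convergence in law of the diffusivity. So there is $\delta_k\in(0,1)$ such that (5.2) persists when any $Y\ge0$ with $\mathbb E\min(Y,1)\le\delta_k$ is added to $S_{R_0}+\dots+S_{R_k}$. Choose $R_{k+1}$ so that

$$
\mathbb E\min(S_{R_{k+1}},1)\le2^{-k-1}\min_{j\le k}\delta_j.
$$

Then $\sum_jS_{R_j}$ converges almost surely, and $\xi=\xi_*(\sum_jS_{R_j})^\alpha$ satisfies (5.2) for every $k$. For this law,

$$
a(s)=\exp\Big(-\sum_{j\ge0}\frac{s}{\sqrt s+R_j}\Big),\qquad s>0,
$$

so $\kappa=\infty$. Since $a$ is positive and decreasing and $\mathcal O_T$ increases with $T$, (5.2) excludes (2.4) for every $T$. ∎

## 6. Conclusion

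For localized controls and diffusivities with moderate tails, null averaged controllability of (1.1) at every time, or at some time, is decided by the decay of $a$ on the scale $e^{-\sqrt s}$. Such decay is impossible for $\alpha<1/2$, and bounded laws attain it for every $\alpha\in[1/2,1)$.

We have not characterized the controllable laws with arbitrary tails when $\alpha\ge1/2$, and Proposition 5.4 shows that $\kappa$ alone cannot do so. For general laws, the bound $|a(s)|\le Ce^{-cs^r}$ is sufficient when $r\ge1$ and can be insufficient when $r=1/2$. The range $1/2<r<1$ remains open. Our necessary condition also leaves open the case of control sets that are dense in $G$.

## References

[1] J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, *J. Eur. Math. Soc.* 16 (2014).

[2] J. A. Bárcena-Petisco, S.-E. Chorfi, F. Et-tahri, L. Maniar, Averaged controllability of time-fractional Schrödinger equations with random quantum diffusivity, arXiv preprint, February 2026. All statements about [2] refer to this version.

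[3] J. A. Bárcena-Petisco, F. Et-Tahri, Averaged controllability of the random Schrödinger equation with diffusivity following absolutely continuous distributions, arXiv:2503.04465.

[4] J. A. Bárcena-Petisco, E. Zuazua, Averaged dynamics and control for heat equations with random diffusion, *Systems Control Lett.* 158 (2021).

[5] S.-E. Chorfi, F. Et-tahri, L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.

[6] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, *Comm. Math. Phys.* 34 (1973).

[7] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.

[8] E. Fernández-Cara, Q. Lü, E. Zuazua, Null controllability of linear heat and wave equations with nonlocal spatial terms, *SIAM J. Control Optim.* 54 (2016).

[9] R. Gorenflo, A. A. Kilbas, F. Mainardi, S. Rogosin, *Mittag-Leffler Functions, Related Topics and Applications*, 2nd ed., Springer, 2020.

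[10] L. F. James, Lamperti-type laws, *Ann. Appl. Probab.* 20 (2010).

[11] A. Koenig, Non-null-controllability of the Grushin operator in 2D, *C. R. Math.* 355 (2017), 1215–1235.

[12] G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).

[13] Q. Lü, E. Zuazua, Averaged controllability for random evolution partial differential equations, *J. Math. Pures Appl.* 105 (2016).

[14] Q. Lü, E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, *Math. Control Signals Systems* 28 (2016).

[15] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010).

[16] I. Podlubny, *Fractional Differential Equations*, Academic Press, 1999.

[17] R. L. Schilling, R. Song, Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed., De Gruyter, 2012.

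[18] E. Zuazua, Averaged control, *Automatica* 50 (2014).
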